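\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem{reminder}{Reminder}
\newcommand{\E}{\mathbb{E}}

\title{The Congestion Cost of Robust Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A routing protocol should spread its load, and it should be robust: a link failure should not disturb traffic that did not use the link. Robustness underlies all three of the characterizations of routing trees by Lev, Tennenholtz and Zohar, who leave open the schemes that split traffic or respond to congestion. We show that these schemes cannot meet both goals in general networks, as long as they use cycle-free paths and their split is determined by the current network.

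We consider one source, one destination and $m$ undirected links of equal capacity. Every robust scheme has worst-case congestion $m^{\Omega(1)}$ times the optimum. This survives any constant relaxation of the axiom: if a failure may move $c$ times the traffic it cuts, the ratio is still $m^{\Omega(1/(c\log 2c))}$. For schemes that assign each connection a random deterministic robust rule, as consistent hashing does, and with failures allowed to cut off intermediate nodes, we show that the best worst-case ratio is $\Theta(m/\log m)$. A minimal spanning tree with random weights attains it. Outside this class, routing along a uniform spanning tree is robust and has ratio at most $\sqrt{2m}$.
\end{abstract}

\section{Introduction}

A system that divides work among unreliable resources faces two demands. No resource should be overloaded, and the loss of one resource should affect only the work that was assigned to it. When the resources are interchangeable, both demands can be met perfectly. Each task ranks the resources in a random order, and uses the first one available. This is the principle of consistent hashing \cite{KLL97,TR98}.

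In a communication network the tasks are connections, and each needs a whole path. Moving a connection may reorder its packets or interrupt it, so the second demand remains important. Lev, Tennenholtz and Zohar \cite{LTZ15} state it as their first axiom, \textbf{robustness}, and use it in characterizing minimal spanning tree, shortest path and weakest link routing. All three send the entire traffic of a source along one path, so they may be very congested. Schemes that split traffic, depend on the source or react to congestion are left in \cite{LTZ15} for future work.

The purpose of an axiomatic study is to learn which properties can be had together, and for these richer schemes the first question is whether robustness is compatible with load balancing. There is reason for hope. Consistent hashing handles parallel links, and every undirected network has a routing that is within a logarithmic factor of the optimal congestion for all traffic patterns at once \cite{Rac08}.

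We show that the two are incompatible. As in \cite{LTZ15}, we take routes to be cycle-free, and the routing to be a function of the current network rather than of its history. Beyond this, a scheme may see the whole network, know the traffic, and use unlimited computation. We study a single source and destination in an undirected network of $m$ unit-capacity links, and measure the ratio of the largest load to the best possible one. There are three main results:

\begin{itemize}
\item \textbf{Multipath routing:} Every robust scheme has ratio $m^{\Omega(1)}$ on some network. If we only ask that a failure move at most $c$ times the traffic it cuts, the ratio is still $m^{\Omega(1/(c\log 2c))}$. A polylogarithmic ratio therefore requires $c=\Omega(\log m/(\log\log m)^2)$.
\item \textbf{Minimal spanning tree:} Call a scheme \emph{stateless} if it is a random choice among deterministic robust rules. When failures may cut off intermediate nodes, every stateless scheme has ratio $\Omega(m/\log m)$ on some network. A single path has ratio at most $m$, so in the worst case hashing gains only a logarithmic factor. A minimal spanning tree with random weights achieves this gain.
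\item \textbf{Uniform spanning tree:} Splitting the traffic according to the path in a uniformly random spanning tree is robust, and has ratio at most $\sqrt{2m}$. Thus some robust schemes are polynomially better, in the worst case, than every stateless one.
\end{itemize}

Since a single flow is a special traffic pattern, the lower bounds apply also to schemes for many sources and destinations. The upper bounds are for a single pair. The exponent in the first result is small, and we do not determine its best value.

After discussing earlier work, we give the model and three forms of the robustness axiom. We then prove the results in the order above, and examine which of their assumptions can be dropped.

\section{Related Work}

The closest work we know of on balancing load under failures is that of Aspnes, Yang and Yin \cite{AYY07}. Motivated by interdomain routing, they study assignments of jobs that depend only on the set of available machines, and obtain constant-factor guarantees for both the load and the number of reassignments. Their machines are identical, which in our terms is a network of parallel links, as in consistent hashing \cite{KLL97,TR98}. Theorem~\ref{thm:main} rules out such a pair of guarantees in general networks.

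Oblivious routing \cite{Rac08} makes paths independent of the traffic, but does not relate the routing of a network to that of its subnetworks. Dynamic algorithms do control such changes by using the history of updates. A recent example is the work of Haeupler and Paramonov on expanders \cite{HP26}. Lower bounds on load are known for fast failover \cite{BS13}, where a router sees only the failures next to it. Our bounds place no limit on information. Work on the sensitivity of graph algorithms \cite{VY21,KY23} asks how many edges of an output, such as a short path, change with the input. We ask how much traffic changes its path at all.

Several of our tools come from elsewhere. For split traffic, robustness has the form of cross-monotonicity in cost sharing, and Theorem~\ref{thm:directed} uses the averaging method of Immorlica, Mahdian and Mirrokni \cite{IMM08}. Amplifying a gap by repeatedly replacing edges with a fixed graph is standard, as in the diamond graphs of \cite{IW91}. The proof of Theorem~\ref{thm:stateless} uses the principle, familiar from parallel repetition \cite{Raz98}, that conditioning on an event that is not too rare has little effect on a typical coordinate. The difference between robust and stateless schemes parallels that between stochastic and realizable monotonicity \cite{FM01}. Finally, Theorem~\ref{thm:ust} is a short deduction from classical facts on spanning trees \cite{LP16}.

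\section{Setup}

We fix a source $s$ and a destination $d\neq s$. A \emph{network} is a finite undirected graph in which $s$ and $d$ are connected. Nodes and edges have names, parallel edges are allowed, and all edges have the same capacity. We identify a network with its set of edges. A \emph{route} is a simple path from $s$ to $d$, and $\lambda(G)$ is the largest number of edge-disjoint routes in $G$.

\begin{definition}
A \emph{routing function} $f$ assigns to every network $G$ a probability distribution $f_G$ on the routes of $G$. It is \emph{deterministic} if each $f_G$ is concentrated on one route.
\end{definition}

We think of $f_G(P)$ as the share of the traffic that is sent along $P$. As $f$ may depend on the names of the edges, it may also depend on any fixed weights attached to them.

For a measure $\mu$ on routes and a set of edges $F$, let $|\mu|$ be the total mass, and let $\mu[F]$ be the mass of the routes that use at least one edge of $F$. Thus $f_G[e]$ is the \emph{load} of the edge $e$. By Menger's theorem, the smallest possible value of the maximal load is $1/\lambda(G)$.

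\begin{definition}
The \emph{congestion ratio} of $f$ on $G$ is $\rho_f(G)=\lambda(G)\cdot\max_{e\in G}f_G[e]$.
\end{definition}

On a network with $m$ edges we always have $1\le\rho_f(G)\le\lambda(G)\le m$. When the network changes from $G$ to $G'$, the least share of the traffic that has to change its route is
\[
\Delta(f_G,f_{G'})=\max_{A}\,|f_G(A)-f_{G'}(A)|,
\]
where $A$ ranges over sets of routes.

\section{Axioms}

In this section $G$ is any network, and $F$ is any set of its edges for which $G-F$ is still a network.\footnote{In \cite{LTZ15} all graphs are connected, whereas we let a failure cut off nodes other than $s$ and $d$, as happens when a router goes down. The proof of Theorem~\ref{thm:main} does not use such failures. The proofs of Theorems~\ref{thm:stateless} and~\ref{thm:directed} do.}

The traffic on a surviving route can stay in place exactly when the share of that route does not go down. This gives the form that \emph{robustness} takes for split traffic.

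\begin{axiom}[Robustness]\label{ax:robust}
$f$ is \emph{robust} if $f_{G-F}(P)\ge f_G(P)$ for every route $P$ of $G-F$.
\end{axiom}

For a deterministic function $\varphi$ we write $\varphi(G)$ for the chosen route. The axiom then says that $\varphi(G-F)=\varphi(G)$ whenever $\varphi(G)$ avoids $F$, which is the axiom of \cite{LTZ15} for the source $s$.

To implement a robust function, one may need to remember the current route of each connection. Hashing avoids this: the identifier of a connection selects a deterministic rule once and for all.

\begin{axiom}[Stateless Robustness]\label{ax:stateless}
$f$ is \emph{stateless robust} if there is a random choice of a deterministic robust function $\varphi$ such that $f_G(P)=\Pr[\varphi(G)=P]$ for all $G$ and $P$.
\end{axiom}

A designer may instead be willing to move some unaffected traffic. The next axiom allows a failure to move a multiple of the traffic it cuts. It adds an allowance for every failed edge, even an unused one, in proportion to the optimal load.

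\begin{axiom}[$c$-Robustness]\label{ax:c}
For $c\ge1$, $f$ is \emph{$c$-robust} if
\[
\Delta(f_G,f_{G-F})\le c\left(f_G[F]+\frac{|F|}{\lambda(G)}\right).
\]
\end{axiom}

Axiom~\ref{ax:stateless} implies Axiom~\ref{ax:robust} by averaging. Under Axiom~\ref{ax:robust} the only routes that lose mass are those that meet $F$, so $\Delta(f_G,f_{G-F})=f_G[F]$, and Axiom~\ref{ax:c} holds with $c=1$.

\section{Multipath Routing}

\begin{theorem}\label{thm:main}
Let $c\ge1$ and $k=\lceil72c\rceil$. For every $m\ge1$ there is a network $G$ with at most $m$ edges such that every $c$-robust routing function $f$ (axiom~\ref{ax:c}) satisfies
\[
\rho_f(H)\ \ge\ \tfrac12\, m^{1/(24k\ln k)}
\]
on some connected spanning subnetwork $H$ of $G$. It suffices that $f$ be defined, and $c$-robust, on these subnetworks.
\end{theorem}

We first build three networks that differ in only a few edges, so that $f$ must route them almost identically. However, no route is used by optimal routings of all three. This forces a small excess load, which we then amplify by nesting the construction in itself.

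The three networks share a triangular piece of the honeycomb lattice. Its \emph{black} nodes are the triples $x$ of nonnegative integers with sum $k-1$, and its \emph{white} nodes are the triples $y$ of nonnegative integers with sum $k$. Let $\delta_1,\delta_2,\delta_3$ be the unit vectors. Each black node $x$ is joined to $x+\delta_j$ by an edge of \emph{direction} $j$, for $j=1,2,3$. The network $\Gamma_0$ consists of this lattice, an edge from $s$ to every black node, and an edge to $d$ from every white node with three positive coordinates.

For $i\in\{1,2,3\}$, let $S_i$ consist of the following $2k+1$ new edges:
\begin{itemize}
\item one edge from $s$ to the corner $k\delta_i$;
\item one edge to $d$ from each of the two other corners;
\item two edges to $d$ from each of the $k-1$ white nodes whose only zero coordinate is $y_i$.
\end{itemize}
We take the sets $S_i$ to be disjoint, using parallel edges where needed. Let $\Gamma_i=\Gamma_0\cup S_i$ and $\Gamma=\Gamma_1\cup\Gamma_2\cup\Gamma_3$. The number of edges of $\Gamma$ is
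\[
2k(k+1)+\tfrac12(k-1)(k-2)+3(2k+1)\le3k^2 .
\]

For each $i\in\{1,2,3\}$ we give the nodes heights. For black $x$ and white $y$,
\[
h_i(s)=2k+1,\qquad h_i(x)=2x_i+1,\qquad h_i(y)=2y_i,\qquad h_i(d)=-1 .
\]
Let $w_i(e)$ be the absolute difference between the heights of the ends of $e$, and let $w_i(P)=\sum_{e\in P}w_i(e)$. We write
\[
D=2k+2,\qquad q=\tfrac12k(k+1)+1 .
\]

\begin{lemma}\label{lem:gadget}
For each $i\in\{1,2,3\}$, the node $s$ has degree $q$ in $\Gamma_i$, the network $\Gamma_i$ is a union of $q$ edge-disjoint routes, and $\sum_{e\in\Gamma_i}w_i(e)=qD$. Every route $P$ of $\Gamma_i$ has $w_i(P)\ge D$. Every route $P$ of $\Gamma_0$ has
\[
w_1(P)+w_2(P)+w_3(P)\ge3D+2 .
\]
\end{lemma}

\begin{proof}
Direct the edges of $\Gamma_i$ downhill with respect to $h_i$. Lattice edges of direction $i$ then go from white to black, and the other lattice edges go from black to white. We check that every lattice node has as many incoming as outgoing edges.

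A black node has two outgoing lattice edges, one incoming lattice edge, and an edge from $s$. A white node $y$ has a lattice edge of direction $j$ exactly when $y_j>0$, which leaves the following cases.
\begin{itemize}
\item If all coordinates are positive, two lattice edges enter, one leaves, and one edge goes to $d$.
\item If only $y_i$ is zero, two lattice edges enter and two edges go to $d$.
\item If only $y_j$ is zero, for some $j\ne i$, one lattice edge enters and one leaves.
\item At $k\delta_i$ an edge enters from $s$ and a lattice edge leaves. At each other corner a lattice edge enters and an edge goes to $d$.
\end{itemize}
There are $q-1$ black nodes, so $s$ has degree $q$. The orientation is acyclic, and therefore the edges split into $q$ downhill routes. Each has weight $h_i(s)-h_i(d)=D$.

The weight of an arbitrary route is $D$ plus twice the total height that it climbs. A route of $\Gamma_0$ goes from $s$ to a black node $x$, and must continue to $x+\delta_j$ for some $j$. This step climbs by $1$ with respect to $h_j$, so $w_j(P)\ge D+2$.
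\end{proof}

\begin{lemma}\label{lem:excess}
Let $\mu_0,\ldots,\mu_3$ be nonnegative measures on the routes of $\Gamma_0,\ldots,\Gamma_3$, respectively. Suppose that $|\mu_i(A)-\mu_0(A)|\le\varepsilon_i$ for $i=1,2,3$ and every set $A$ of routes of $\Gamma$. Then
\[
\sum_{i=1}^3\sum_{e\in\Gamma_i}w_i(e)\,\mu_i[e]\ \ge\ \Bigl(D+\frac23\Bigr)\sum_{i=1}^3|\mu_i|-\frac83\sum_{i=1}^3\varepsilon_i .
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the pointwise minimum of the four measures. It is supported on the routes of $\Gamma_0$. By Lemma~\ref{lem:gadget}, the left-hand side is
\[
\sum_{i=1}^3\sum_P\mu_i(P)w_i(P)\ \ge\ D\sum_{i=1}^3|\mu_i|+\sum_P\nu(P)\sum_{i=1}^3\bigl(w_i(P)-D\bigr)\ \ge\ D\sum_{i=1}^3|\mu_i|+2|\nu| .
\]
The measure $\mu_0-\nu$ is at most the sum of the positive parts of $\mu_0-\mu_i$, so $|\nu|\ge|\mu_0|-\sum_{i=1}^3\varepsilon_i$. Also $|\mu_0|\ge\frac13\sum_{i=1}^3(|\mu_i|-\varepsilon_i)$. Substituting these two bounds proves the lemma.
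\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The network.} Designate a tail and a head for each edge of $\Gamma$, so that $s$ is never a head and $d$ is never a tail. Let $G_0$ be a single edge between $s$ and $d$. Obtain $G_{r+1}$ from $\Gamma$ by replacing each edge with a copy of $G_r$, whose source is placed at the tail and whose destination at the head. We take $G=G_r$ with $r=\lfloor\ln m/\ln(3k^2)\rfloor$, so $G$ has at most $m$ edges.

We call the nested copies \emph{blocks}. The block of depth $0$ is $G$. A block $B$ of depth $j<r$ has one child $B_e$ of depth $j+1$ for each $e\in\Gamma$, and the blocks of depth $r$ are single edges. A block meets the rest of $G$ only at its own source and destination, which we call its \emph{entry} and \emph{exit}.

\emph{The failures.} A \emph{configuration} $\omega$ gives each block of depth less than $r$ a state in $\{0,1,2,3\}$. It is \emph{regular} if it never uses state $0$. The child $B_e$ is \emph{off} if $e\notin\Gamma_{\omega(B)}$, and a block is \emph{live} if neither it nor any of its ancestors is off. We obtain $H(\omega)$ from $G$ by deleting, in every block that is off, those of its edges that touch its entry.

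Let $B^\omega$ be what remains of a block $B$ after the deletions due to its proper descendants. We need two facts, each proved by induction from depth $r$ upwards.

First, $B^\omega$ connects all nodes of $B$, and it stays connected when the entry is removed. Indeed, $\Gamma_0$ and $\Gamma_0-s$ are connected, and the children that correspond to edges of $\Gamma_0$ are never off. The inner nodes of a child that is off remain connected to its exit, which is not the entry of $B$. In particular, $H(\omega)$ is a connected spanning subnetwork of $G$.

Second, let $\omega$ be regular and let $B$ have depth $j$. Then the entry has degree $q^{r-j}$ in $B^\omega$, and it is joined to the exit by $q^{r-j}$ edge-disjoint paths. This follows from Lemma~\ref{lem:gadget}, since a child that is off contributes no edge at the entry of $B$. In particular, $\lambda(H(\omega))=q^r$.

\emph{Changing one state.} Fix a regular configuration and a live block $B$ of depth $j<r$. For $i\in\{0,1,2,3\}$, let $H_i$ be the network obtained by setting the state of $B$ to $i$ and keeping all other states.

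A route is simple, and neither $s$ nor $d$ is an inner node of a block. So a route that uses an edge of a block crosses that block exactly once, from entry to exit or in reverse. It cannot cross a block that is off. Hence, if a route of $H_i$ uses $B$, the children of $B$ that it crosses form a route of $\Gamma_i$, which we call its \emph{trace}. Let $\mu_i(P)$ be the mass that $f_{H_i}$ gives to the routes with trace $P$. Then
\[
|\mu_i|=f_{H_i}[B],\qquad \mu_i[e]=f_{H_i}[B_e].
\]

For $i\ge1$ we have $H_0=H_i-F_i$, where $F_i$ consists of the edges deleted by turning off the children $B_e$ with $e\in S_i$. By the second fact, $|F_i|=(2k+1)q^{r-j-1}\le Dq^{r-j-1}$ and $\lambda(H_i)=q^r$. The trace depends only on the route, so $c$-robustness lets us apply Lemma~\ref{lem:excess} with
\[
\varepsilon_i=c\Bigl(\sum_{e\in S_i}\mu_i[e]+Dq^{-j-1}\Bigr).
\]
Define $u_i(e)=w_i(e)+3c$ for $e\in S_i$, and $u_i(e)=w_i(e)$ for $e\in\Gamma_0$. Using $8/3\le3$ and moving the terms for $S_i$ to the left, we get
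\begin{equation}\label{eq:step}
\frac13\sum_{i=1}^3\sum_{e\in\Gamma_i}u_i(e)\,f_{H_i}[B_e]\ \ge\ \Bigl(D+\frac23\Bigr)\cdot\frac13\sum_{i=1}^3f_{H_i}[B]-3cDq^{-j-1}.
\end{equation}
The total $U=\sum_{e\in\Gamma_i}u_i(e)=qD+3c(2k+1)$ does not depend on $i$, and $U\le D(q+3c)$.

\emph{Finding a congested edge.} Choose all states independently and uniformly from $\{1,2,3\}$. Then choose a chain of live blocks $B^0,\ldots,B^r$ as follows. Start with $B^0=G$. If $B^j$ has state $i$, let $B^{j+1}$ be its child for the edge $e\in\Gamma_i$ with probability $u_i(e)/U$. Put
\[
L_j=q^j\,\E\bigl[f_{H(\omega)}[B^j]\bigr],
\]
so that $L_0=1$.

The probability of reaching a given block depends only on the states of its proper ancestors. So, given $B^j$ and the states of all other blocks, the state of $B^j$ is still uniform. Taking expectations in \eqref{eq:step} and multiplying by $q^{j+1}/U$ gives
\[
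L_{j+1}\ \ge\ \frac{q(D+2/3)L_j-3cD}{U}.
\]
Since $k\ge72c$, we have $q\ge36c(k+1)=18cD$, that is, $3c/q\le1/(6D)$. Therefore, whenever $L_j\ge1$,
\[
\frac{L_{j+1}}{L_j}\ \ge\ \frac{1+2/(3D)-3c/q}{1+3c/q}\ \ge\ \frac{6D+3}{6D+1}\ \ge\ 1+\frac1{7k}.
\]
By induction, $L_r\ge(1+\frac1{7k})^r$. Now $B^r$ is a single edge of $H(\omega)$, and $\lambda(H(\omega))=q^r$. So some configuration has
\[
\rho_f(H(\omega))\ \ge\ L_r\ \ge\ \tfrac12\Bigl(1+\frac1{7k}\Bigr)^{r+1}\ \ge\ \tfrac12\,m^{1/(24k\ln k)},
\]
where the last step uses $\ln(1+\frac1{7k})\ge\frac1{8k}$ and $r+1\ge\ln m/(3\ln k)$.
\end{proof}

\begin{corollary}
Suppose that, on networks with at most $m$ edges, a routing function is $c(m)$-robust and has congestion ratio $(\log m)^{O(1)}$. Then $c(m)=\Omega\bigl(\log m/(\log\log m)^2\bigr)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $k\ln k=\Omega(\log m/\log\log m)$ for $k=\lceil72c(m)\rceil$.
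\end{proof}

The corollary applies, in particular, to any method of choosing for each network an oblivious routing along simple paths with the guarantee of \cite{Rac08}.

\section{Minimal Spanning Tree}

For stateless functions we can find the best worst-case ratio up to a constant factor. We begin with the lower bound.

\begin{theorem}\label{thm:stateless}
Let $f$ be a stateless robust routing function (axiom~\ref{ax:stateless}), defined on all networks. For every integer $k\ge1$ there is a series-parallel network $H$ with $O(k\log 2k)$ edges and $\lambda(H)=k+1$ in which some edge has load at least $1/2$. Hence the worst congestion ratio of $f$ on networks with at most $m$ edges is $\Omega(m/\log m)$.
\end{theorem}

\begin{proof}
Let $\varphi$ be the random deterministic function of Axiom~\ref{ax:stateless}, and let $\ell=\lceil80\ln(80k)\rceil$. Take disjoint sets $V_1,\ldots,V_{2\ell}$ of $M$ nodes each. A \emph{thread} is a path $s,v_1,\ldots,v_{2\ell},d$ with $v_j\in V_j$. A thread $X$ is determined by its edges $X_i=(v_{2i-1},v_{2i})$ for $1\le i\le\ell$, and these are independent when $X$ is uniformly random.

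We will make two random experiments with threads, both independent of $\varphi$. A \emph{collision} occurs if two threads share an inner node that the experiment did not require them to share. We take $M$ so large that in each experiment this has probability at most $1/420$.

Let $Q$ be the union of $k$ independent uniform threads. Define
\[
A=\{X:\ \varphi(Q\cup X)\not\subseteq Q\},
\]
and let $\alpha$ be the fraction of all threads that lie in $A$. Both depend on $\varphi$ and $Q$. We have
\begin{equation}\label{eq:beat}
X\in A\ \text{ and }\ H\supseteq Q\cup X\quad\Longrightarrow\quad\varphi(H)\not\subseteq Q,
\end{equation}
because a route $\varphi(H)\subseteq Q$ would, by robustness, also be chosen in $Q\cup X$.

\emph{The set $A$ is usually not too small.} In the first experiment we add $20k$ more independent uniform threads to $Q$. If there is no collision, the union has exactly $21k$ routes, and $\varphi$ chooses one. By symmetry, the probability that there is no collision and the choice is among the first $k$ is at most $1/21$. If there is no collision and the choice is one of the new threads, robustness shows that this thread is in $A$. Hence the probability that no new thread is in $A$ satisfies
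\[
\E\bigl[(1-\alpha)^{20k}\bigr]\le\frac1{21}+\frac1{420}=\frac1{20}.
\]
When $\alpha<1/(40k)$ we have $(1-\alpha)^{20k}\ge1/2$. So $\Pr[\alpha<1/(40k)]\le1/10$.

\emph{Prescribing one edge usually keeps much of $A$.} Fix $\varphi$ and $Q$ with $\alpha\ge1/(40k)$, and let $X$ be a uniform thread. Call $z\in V_{2i-1}\times V_{2i}$ \emph{poor} if $\Pr[X\in A\mid X_i=z]<\alpha/4$. Let $Y$ be the number of poor edges among $X_1,\ldots,X_\ell$, and let $\beta=\E[Y]$.

By Bayes' rule, $\E[Y\mid X\in A]\le\beta/4$. By Markov's inequality, at least half of the threads in $A$ have $Y\le\beta/2$. On the other hand, $Y$ is a sum of independent indicators, so the Chernoff bound gives
\[
\alpha/2\ \le\ \Pr[Y\le\beta/2]\ \le\ \exp(-\beta/8).
\]
Thus $\beta\le8\ln(80k)\le\ell/10$.

\emph{The congested network.} In the second experiment we choose $i\in\{1,\ldots,\ell\}$ uniformly, and then $z\in V_{2i-1}\times V_{2i}$ uniformly. We add to $Q$ a collection of $480k$ independent threads, each uniform subject to $X_i=z$, and call the union $H$.

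When $\alpha\ge1/(40k)$, the edge $z$ is poor with probability $\beta/\ell\le1/10$. If it is not poor, each new thread lies in $A$ with probability at least $1/(160k)$. So, with probability at least
\[
1-\frac1{10}-\frac1{10}-\exp(-3)-\frac1{420}\ >\ \frac12,
\]
there is no collision and some new thread lies in $A$. Without a collision, every route of $H$ that is not contained in $Q$ uses $z$. By \eqref{eq:beat}, the route $\varphi(H)$ uses $z$ on this event.

The pair $(H,z)$ is independent of $\varphi$. Hence some outcome without a collision has $f_H[z]\ge1/2$. This network is series-parallel, has at most $481k(2\ell+1)$ edges, and has $\lambda(H)=k+1$.
\end{proof}

One of the algorithms characterized in \cite{LTZ15} meets this bound, once its weights are drawn at random.

\begin{theorem}\label{thm:mst}
Give each edge an independent weight, uniform in $[0,1]$, and let $f_G$ be the distribution of the route in the minimal spanning tree of the component of $s$. Then $f$ is stateless robust, and $\rho_f(G)\le4m/\ln m$ for every network $G$ with $m\ge2$ edges.
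\end{theorem}

\begin{proof}
We check the two properties in turn.
\begin{description}
\item[Stateless robustness (axiom~\ref{ax:stateless})] Fix the weights. An edge is in the minimal spanning forest exactly when its ends are not joined by a path of lighter edges. Deleting other edges preserves this condition, so a chosen route that survives is chosen again.

\item[Congestion] Write $\lambda=\lambda(G)$. If $\lambda\le4\sqrt m$, then $\rho_f(G)\le4\sqrt m\le4m/\ln m$. Suppose that $\lambda>4\sqrt m$, and fix an edge $e$. Among $\lambda$ edge-disjoint routes, at least $\lambda/2$ have at most $h=2m/\lambda$ edges, and at least $\lambda/2-1\ge\lambda/4$ of these avoid $e$.

The route in the tree minimizes the largest weight on a route. So if $e$ has weight $x$ and lies on it, none of these short routes has all its weights below $x$. Hence
\[
f_G[e]\ \le\ \int_0^1(1-x^h)^{\lambda/4}\,dx\ \le\ \Bigl(\frac4\lambda\Bigr)^{1/h}\int_0^\infty\exp(-y^h)\,dy\ \le\ \Bigl(\frac4\lambda\Bigr)^{1/h}.
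\]
The last integral is the value of the gamma function at $1+1/h\in[1,2]$, which is at most $1$. Since $\lambda/4>\sqrt m$, we conclude that
\[
\rho_f(G)\ \le\ \lambda\exp\Bigl(-\frac{\lambda\ln m}{4m}\Bigr)\ \le\ \frac{4m}{\ln m}.\qedhere
\]
\end{description}
\end{proof}

\section{Uniform Spanning Tree}

\begin{theorem}\label{thm:ust}
Let $f_G$ be the distribution of the route in a uniformly random spanning tree of the component of $s$. Then $f$ is robust (axiom~\ref{ax:robust}). If $G$ has $\lambda(G)$ edge-disjoint routes of average length $h$, then $\rho_f(G)\le2h$. Moreover, $\rho_f(G)\le\sqrt{2m}$ for every network with $m$ edges.
\end{theorem}

\begin{reminder}
Give the edges of a connected graph unit resistance. Let $T$ be a uniform spanning tree, and let $R$ be the effective resistance between $s$ and $d$. We use these facts \cite[Chapters 2 and 4]{LP16}:
\begin{enumerate}
\item $\Pr[e\in T]$ is the effective resistance between the ends of $e$. Contracting edges does not increase effective resistances.
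\item The route in $T$ is distributed as the loop erasure of a simple random walk that starts at $s$ and stops at $d$.
\item The expected number of times this walk leaves a node $v$ along a given edge is the voltage at $v$, when a unit current flows from $s$ to $d$ and $d$ is grounded. This voltage is at most $R$.
\item $R\le\sum_e\theta(e)^2$ for every unit flow $\theta$ from $s$ to $d$.
\end{enumerate}
\end{reminder}

\begin{proof}[Proof of Theorem~\ref{thm:ust}]
Again there are two properties to check.
\begin{description}
\item[Robustness (axiom~\ref{ax:robust})] It suffices to delete one edge $e$. Let $P$ be a route that avoids it. If $e$ is a bridge or lies outside the component of $s$, then it is on no route, and deleting it does not change the distribution. Otherwise $f_{G-e}(P)=\Pr[P\subseteq T\mid e\notin T]$.

Given that $P\subseteq T$, the rest of $T$ is a uniform spanning tree of the graph with $P$ contracted. By fact 1, $\Pr[e\notin T\mid P\subseteq T]\ge\Pr[e\notin T]$. Bayes' rule now gives $f_{G-e}(P)\ge\Pr[P\subseteq T]=f_G(P)$.

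\item[Congestion] An edge of the loop erasure was crossed by the walk in one of its two directions. Facts 2 and 3 therefore give $f_G[e]\le2R$. Write $\lambda=\lambda(G)$, and send $1/\lambda$ along each of the disjoint routes. By fact 4, $R\le h/\lambda$, so $\rho_f(G)\le2h$. As $h\le m/\lambda$, we get $\rho_f(G)\le\min\{\lambda,2m/\lambda\}\le\sqrt{2m}$.\qedhere
\end{description}
\end{proof}

By Theorem~\ref{thm:stateless}, this function is not stateless robust, and on the networks of that theorem its ratio is only $O(\log 2k)$. The order $\sqrt m$ is correct for it: if a single edge is placed in parallel with $k$ paths of length $k$, it lies in the tree with probability $1/2$, an example that appears in \cite{AF09}.

\section{Tightness of Axioms}

Theorem~\ref{thm:main} combines robustness, independence of history and an unrestricted topology. Each of the three is needed.

\begin{theorem}
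For a single source and destination:
\begin{enumerate}
\item Without any robustness requirement, congestion ratio $1$ is achievable.
\item Along any sequence of networks obtained by inserting or deleting one edge at a time, a protocol that uses the history can keep the ratio at most $3$. The total traffic it moves is at most the total traffic cut, plus $3/\lambda(G)$ for each change made to a network $G$.
\item On the subnetworks of a fixed series-parallel network with terminals $s$ and $d$, there is a robust routing function with ratio $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We give a scheme for each relaxed assumption.
\begin{description}
\item[Robustness] Split the traffic evenly among $\lambda(G)$ edge-disjoint routes.

\item[Independence of history] We use the usual method of lazy recomputation. Begin a phase with a largest family of edge-disjoint routes, say $\lambda_0$ of them. Split the traffic evenly among those that have not been cut, and begin a new phase at the $\lceil\lambda_0/2\rceil$-th change. Until then more than $\lambda_0/2$ routes remain, $\lambda(G)<3\lambda_0/2$, and only cut traffic moves. The recomputation moves at most one unit, which the allowances of the changes in the phase cover.

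\item[Topology] Fix a series-parallel decomposition. Given a subnetwork $H$, we define for each piece of the decomposition a measure $g$ on its surviving paths between its terminals. A surviving single edge has mass $1$. For a parallel composition we add the two measures. For a series composition we set
\[
g(P_1P_2)=\frac{g_1(P_1)\,g_2(P_2)}{\max\{|g_1|,|g_2|\}} .
\]
By induction, $|g|$ is the edge connectivity between the terminals of the surviving piece, and $g[e]\le1$ for every edge. Deletions cannot increase connectivities, so a second induction shows that they cannot decrease the mass of a surviving path. Thus $f_H=g/\lambda(H)$ is robust and has ratio $1$.\qedhere
\end{description}
\end{proof}

The upper bound of Theorem~\ref{thm:ust}, in turn, needs the edges to be undirected. Our definitions extend to directed networks by taking routes to be directed paths. In that setting Axiom~\ref{ax:robust} alone forces a nearly linear ratio.

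\begin{theorem}\label{thm:directed}
Every robust routing function on directed networks has congestion ratio $\Omega(m/\log^2m)$ on some acyclic network with at most $m$ arcs.
\end{theorem}

\begin{proof}
For an integer $k\ge1$, let $\ell=\lceil\log_2(2k)\rceil$, and take $\ell$ layers of $k+1$ node-disjoint \emph{main arcs} each. Add \emph{connectors} from $s$ to the tails in the first layer, from the heads in each layer to the tails in the next, and from the heads in the last layer to $d$. A route is then a choice of one main arc in each layer.

Using an independent uniform permutation in each layer, partition the main arcs into routes $X_0,\ldots,X_k$. For $j\ge1$, let $K_j$ be the subnetwork induced by the nodes of $X_0$ and $X_j$, and let $H=\bigcup_jK_j$. Then $H$ has $O(k\ell)$ arcs and $\lambda(H)=k+1$.

Given the network $K_j$, the route $X_j$ is uniform among its $2^\ell$ routes. By robustness,
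\[
\E[f_H(X_j)]\ \le\ \E[f_{K_j}(X_j)]\ =\ 2^{-\ell}\ \le\ \frac1{2k}.
\]
So for some outcome the routes $X_1,\ldots,X_k$ carry at most half of the traffic. Every other route of $H$ uses one of the $\ell$ main arcs of $X_0$. One of these has load at least $1/(2\ell)$, and so $\rho_f(H)\ge k/(2\ell)$. Taking $k$ of order $m/\log m$ completes the proof.
\end{proof}

\section{Discussion}

Robustness looks like a mild axiom, since all three algorithms of \cite{LTZ15} satisfy it. We have seen that it limits a designer severely once congestion matters. In general networks, a scheme whose cycle-free routes depend only on the current topology must accept either polynomial congestion in the worst case, or disruption that exceeds every constant multiple of the traffic cut. For a single flow, the random minimal spanning tree is already within a constant factor of the best worst-case guarantee that a stateless scheme can offer.

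Two quantitative questions remain. The first is the best exponent for robust routing in undirected networks. We place it between about $1/7400$ and $1/2$, and have not tried to optimize the lower value. The second is whether, for every $\varepsilon>0$, some constant $c$ admits a $c$-robust function with ratio $O(m^\varepsilon)$. Theorem~\ref{thm:main} shows that such a $c$ must be at least of order $1/(\varepsilon\log(1/\varepsilon))$ as $\varepsilon$ tends to $0$.

\end{document}
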